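# Exact Worst-Order Rates for Recursive Estimation of a Multivariate Conditional Cumulative Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract** A recursive estimator of a conditional cumulative distribution function (CCDF) depends on the order in which it reads the data. We determine the accuracy that can be guaranteed, at a fixed covariate value, for all orders of an independent sample whose size is not known in advance. The recursions considered store $R$ functions of the response, update them linearly with coefficients depending only on the covariates, and return a weighted empirical distribution function. We assume a regular design and smoothness $\beta$. The lower bounds use a non-degeneracy condition, which holds for the Gaussian model $Y=X+\xi$. For $R=1$, the smallest possible almost sure upper limit of the worst-order Kolmogorov error, multiplied by $\log n\cdot\log\log n\cdot\log\log\log n\cdots$, is exactly $\log 2$. For $R\ge2$ and $d$ covariates, the best polynomial exponent is the root of $(1-r)\{\beta(1-2r)/(dr)\}^{R-1}=1$ below $\beta/(2\beta+d)$. We also find the best exponent when no observation moves by more than $n^\alpha$ places, and the range of $\alpha$ in which the estimator of Slama, Slaoui and Fathallah attains it.

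**Keywords** conditional cumulative distribution function, stochastic approximation algorithm, order of the observations, iterated logarithms, lower bounds

**AMS 2010 subject classifications** 62G05, 62G20, 62L20, 60F15.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^q$, where $X$ has density $f_X$. We wish to estimate, at a fixed point $x$, the CCDF
$$\pi(y|x):=\mathbb P[Y\le y\,|\,X=x],\qquad y\in\mathbb R^q .$$

Recursive kernel estimation goes back to [18]. The efficiency of on-line density estimators was examined in [8], and a general stochastic approximation scheme was developed in [13]. Slama, Slaoui and Fathallah [15] applied this scheme to the multivariate CCDF, and derived its bias, variance, limit law and optimal tuning. More recently, [11] proved asymptotic normality for recursive double-kernel CCDF and quantile estimators. In these works the observations are read in random order.

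Dependence on the order has been studied for the predictive recursion estimator of a mixing distribution. It is reduced by averaging over random permutations in [16], and used to build confidence intervals in [4]. The contrast between random and arbitrary order is classical for streaming quantiles, see [14] and [7]. In regression, the Hilbert kernel estimator of [3] has no bandwidth, so it is both recursive and independent of the order. Its root mean squared error is of order $(\log n)^{-1/2}$, see [12].

The hospital application in [15] takes cumulative deaths as a covariate and cumulative discharges as a response. Kept by date, such a file is far from randomly ordered. This does not affect the Nadaraya-Watson estimator with a given bandwidth, but it does affect a recursion. It suggests the following question: *what is the best accuracy that a recursion can guarantee in every order?*

We answer it for linear recursions with nonnegative weights, under assumptions $(A_1)$–$(A_3)$ below. With one stored function, as in [15], the answer is
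$$\frac{\log 2}{\log n\cdot\log\log n\cdot\log\log\log n\cdots},$$
whatever the dimensions and the smoothness. A second stored function restores a polynomial rate. For one covariate and two derivatives its exponent is $(7-\sqrt{17})/8\approx0.360$, against the usual $0.4$. The product of all iterated logarithms is familiar from universal coding [6] and unbounded search [1], where the size of the input is also unknown.

Section 2 defines the recursions and lists the assumptions. Section 3 contains the main results. Section 4 treats the estimator of [15] under limited disorder, and Section 5 constructs the recursions with several stored functions. Section 6 concludes.

## 2. Preliminaries

Put $\chi_k(y)=\mathbb 1_{\{Y_k\le y\}}$. For a kernel $\mathbf K\ge0$, stepsizes $\gamma_n\in(0,1]$ and bandwidths $h_n$, the estimator of [15] can be written as
$$\pi_n(y|x)=(1-\lambda_n)\pi_{n-1}(y|x)+\lambda_n\chi_n(y),\qquad \lambda_n=\frac{\gamma_nh_n^{-d}\,\mathbf K((x-X_n)/h_n)}{f_n(x)}.\tag{1}$$
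Here $f_0=0$ and $f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}\mathbf K((x-X_n)/h_n)$. We set $\lambda_n=1$ if $f_n(x)=0$. The costly object to store in (1) is the function of $y$, so we count such functions.

**Definition 1**
A *recursion with $R$ registers* is given by $\mathbf S_0=0$ and
$$\mathbf S_k(y)=\mathbf A_k\mathbf S_{k-1}(y)+\mathbf b_k\chi_k(y)\in\mathbb R^R,\qquad \widehat\pi_k(y)=\mathbf c_k^{\top}\mathbf S_k(y),$$
where $\mathbf A_k,\mathbf b_k,\mathbf c_k$ are Borel functions of $(X_1,\ldots,X_k)$. Thus $\widehat\pi_n=\sum_{k\le n}w_{n,k}\chi_k$ with $w_{n,k}=\mathbf c_n^\top\mathbf A_n\cdots\mathbf A_{k+1}\mathbf b_k$. We require that $w_{n,k}\ge0$ and $\sum_kw_{n,k}=1$.

The covariates may be stored and used freely. The case $R=1$ contains (1) with any gains $\lambda_n(X_1,\ldots,X_n)\in[0,1]$. The formula for $w_{n,k}$ shows that, for each $m$,
$$\text{the vectors }(w_{n,k})_{k\le m},\ n\ge m,\text{ span a space of dimension at most }R.\tag{2}$$

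We use the following notations.

* $\widehat\pi_n^\sigma$ is the output when the first $n$ observations are read in the order $\sigma$, a permutation of $\{1,\ldots,n\}$.
* For $0\le\alpha\le1$,
$$\Delta_{n,\alpha}:=\max_{\sigma:\ \max_k|\sigma(k)-k|\le n^\alpha}\ \sup_y|\widehat\pi_n^\sigma(y)-\pi(y|x)|.$$
In particular, $\Delta_n:=\Delta_{n,1}$ is the largest error over all $n!$ orders.
* $\mu_{n,m}:=\sum_{k\le m}w_{n,k}\delta_{X_k}$, $\mu_n:=\mu_{n,n}$ and $\|w_n\|^2:=\sum_kw_{n,k}^2$. We write $\mu(s)$ for $\int s\,d\mu$.
* $B(h)$ is the closed ball with centre $x$ and radius $h$, and $\rho(z):=\min(1,|z-x|)$.
* $P(B):=\mathbb P[X\in B]$ and $N_n(B):=\#\{k\le n:X_k\in B\}$. The empirical distribution function of the corresponding responses is $F_{n,B}$.

**Definition 2**
Let $\mathcal L(t)=1$ for $1\le t\le e$, and $\mathcal L(t)=\log t\cdot\mathcal L(\log t)$ for $t>e$. This is the product of all the iterated logarithms of $t$ that exceed one. Put
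$$\tau(t)=\int_1^t\frac{ds}{s\,\mathcal L(s)}.$$

**Lemma 1**
The function $\mathcal L$ is nondecreasing and slowly varying, and $\log t\,\log\log t\le\mathcal L(t)\le\log^2t$ for $t\ge e^e$. Moreover, $\tau(t)=1+\tau(\log t)$ for $t\ge e$, and for each $A>0$,
$$\tau(t^A)=\tau(t)+o(1/\tau(t))\qquad(t\to\infty).\tag{3}$$

*Proof*
Monotonicity and the bounds follow by induction, and the identity for $\tau$ follows by substitution. There are at most $\tau(t)$ factors in $\mathcal L(t)$, so $t\mathcal L'(t)/\mathcal L(t)\le\tau(t)/\log t\to0$. It suffices to prove (3) for $A>1$. In that case $\tau(t^A)-\tau(t)\le(A-1)/\log\log t$, while $\tau(t)\le2+\log\log\log t$. □

**Assumptions:** Fix $\beta>0$ and a version of the conditional law of $Y$ given $X$.

$(A_1)$ $f_X$ is bounded, and it is continuous and positive at $x$.

$(A_2)$ There is $M$ such that $\sup_y|\mathbb P[Y\le y\,|\,X\in B(h)]-\pi(y|x)|\le Mh^\beta$ for all $h>0$.

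$(A_3)$ (i) For some $y_0$, the function $\pi(y_0|\cdot)$ is continuous at $x$ and $\pi(y_0|x)=1/2$.

(ii) There is a finite linear combination $g$ of the constant $1$ and of indicators $\mathbb 1_{\{\cdot\,\le y\}}$ such that, for every $z$,
$$\mathbb E[g(Y)|X=x]=0,\qquad\mathbb E[g(Y)|X=z]\ge\rho(z)^\beta,\qquad\mathbb E[g(Y)^2|X=z]\ge1 .$$

**Discussion of the assumptions:**
Under $(A_1)$, Taylor's formula gives $(A_2)$ with $\beta=2$ when $f_X$ and $\pi(y|\cdot)f_X$ have second derivatives bounded uniformly in $y$. This is the smoothness used in [15], made uniform in $y$.

Assumption $(A_3)$ is used only for lower bounds. Some such condition is needed, since for independent $X$ and $Y$ the ordinary empirical distribution function has error of order $n^{-1/2}$ in every order.

All three assumptions hold at every $x$, with $\beta=2$, for $Y=X+\xi$ with $X$ and $\xi$ independent standard Gaussian vectors. Indeed, let $Q=x+(-1,1]^d$. The function $z\mapsto\mathbb P[z+\xi\in Q]$ vanishes at infinity and has a unique, non-degenerate maximum at $x$. Hence a large multiple of $\mathbb P[x+\xi\in Q]-\mathbb 1_Q$ serves as $g$. Our lower bounds hold for each single law satisfying the assumptions, so they imply minimax lower bounds over any class containing such a law.

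**Lemma 2**
Let $(A_2)$ hold and let $\delta>0$. For each $n$, take a deterministic family of at most $n$ balls $B=B(h)$ with $P(B)\ge n^{\delta-1}$. Almost surely, uniformly over the family,
$$\frac{N_n(B)}{nP(B)}\to1,\qquad\sup_y|F_{n,B}(y)-\pi(y|x)|\le Mh^\beta+O\bigg(\sqrt{\frac{\log n}{nP(B)}}\bigg).$$

*Proof*
Bernstein's inequality controls the counts. Given the counts, use the inequality $\mathbb P[\sup|F_N-F|>t]\le C_qe^{-Nt^2}$ of [10] for an empirical distribution function on $\mathbb R^q$. Conclude by a union bound and the Borel-Cantelli lemma. □

The next lemma rests on the variance inequality for symmetric statistics, see [5] and [2].

**Lemma 3**
For each $n$, let $E_n$ be an event depending symmetrically on the first $n$ observations. If $\sum_j\max_{2^j\le n<2^{j+1}}\mathbb P[E_n]=\infty$, then almost surely infinitely many $E_n$ occur.

*Proof*
In the Hoeffding decomposition of $\mathbb 1_{E_n}$, conditioning on $m\le n$ observations retains the fraction $\binom mk/\binom nk\le m/n$ of the variance of order $k\ge1$. Hence
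$$|Cov(\mathbb 1_{E_m},\mathbb 1_{E_n})|\le\sqrt{(m/n)\,\mathbb P[E_m]\,\mathbb P[E_n]}.$$
Choose a maximizing index $n_j$ in each dyadic block. The variance of $\sum_{j\le J}\mathbb 1_{E_{n_j}}$ is then at most a constant times its mean. By Chebyshev's inequality, these increasing sums tend to infinity almost surely. □

## 3. Main results

We first show what accuracy forces on the weights. They must be concentrated near $x$ and spread over many observations. In addition, early and late observations must be weighted alike.

### 3.1. Constraints on the weights

**Proposition 1**
Let $(A_3)$ hold and fix $\theta\in(0,1/2)$. There are a ball $U$ centred at $x$ and a constant $C$ with the following properties. For any recursion, any $n,\alpha$ and any $\varepsilon>0$, put $p=\mathbb P[\Delta_{n,\alpha}>\varepsilon]$.

1. We have
$$\mathbb P\big[\max\{\mu_n(\rho^\beta),\|w_n\|\}>C\varepsilon\big]\le Cp.\tag{4}$$
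2. Let $u\in(0,1/2]$ and $a\in(0,1]$, and let $s$ be a Borel function with $|s|\le\theta\mathbb 1_U$. If $m$ is binomial $(n,u)$ and independent of the covariates, then
$$\mathbb P\big[a\,|\mu_{n,m}(s)-u\mu_n(s)|>(1-u)\varepsilon\big]\le Cp+C\,\mathbb 1_{\{\alpha<1\}}\frac{aun+\sqrt n}{n^\alpha}.\tag{5}$$

*Proof*
Let $Z=\sum_kw_{n,k}g(Y_k)$. The form of $g$ gives $|Z|\le C\Delta_{n,\alpha}$. Condition on the covariates. Since every $g(Y_k)$ has a nonnegative mean,
$$\mathbb EZ\ge\mu_n(\rho^\beta),\qquad\mathbb EZ^2\ge\max\{(\mathbb EZ)^2,\|w_n\|^2\}.$$
Since $g$ is bounded, $\mathbb EZ^4\le C\{(\mathbb EZ)^4+\|w_n\|^4\}\le2C(\mathbb EZ^2)^2$. By the Paley-Zygmund inequality, $Z^2\ge\mathbb EZ^2/4$ with conditional probability bounded below. This proves (4).

For (5), choose $U$ so that $|\pi(y_0|z)-1/2|\le(1/2-\theta)/2$ on $U$. We build two samples and one permutation.

*The samples.* Attach to each $X_k$ an independent fair sign $e_k$. Draw Bernoulli variables $\chi_k^+$ and $\chi_k^-$ with conditional means $\pi(y_0|X_k)\pm e_ks(X_k)$. Take them conditionally independent if $X_k\in U$, and equal otherwise. Then draw $Y_k^\pm$ from the law of $Y$ given $X=X_k$ and $\mathbb 1_{\{Y\le y_0\}}=\chi_k^\pm$. Averaging over the signs shows that each of $(X_k,Y_k^+)_k$ and $(X_k,Y_k^-)_k$ is an independent sample from the original law.

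*The permutation.* Mark each index $k$ independently with probability $u(1+ae_k)$. The number $m$ of marks is binomial $(n,u)$. Form a new sequence $e'$ by listing the marked signs first and the other signs afterwards, each in their original order. Given $m$, the $e_k'$ are independent, with mean $a$ for $k\le m$ and mean $-au/(1-u)$ for $k>m$.

Send the $i$-th observation with positive sign to the position of the $i$-th positive entry of $e'$, and likewise for negative signs. If position $k$ is sent to $k'$, counting the signs of its type gives
$$|k-k'|\le\max_j\Big|\sum_{i\le j}e_i\Big|+\max_j\Big|\sum_{i\le j}e_i'\Big|.$$
By Doob's inequality, the right side has mean at most $2aun+4\sqrt n$. So the probability that this permutation is not allowed in $\Delta_{n,\alpha}$ is bounded by the last term of (5).

*The comparison.* Relabel both samples in the new order. The permutation depends only on signs and marks. Hence the relabelled covariates are independent with density $f_X$, and independent of $(m,e')$. The two estimates at $y_0$ differ by
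$$D=\sum_{k:X_k\in U}w_{n,k}(\chi_k^+-\chi_k^-).$$
Given $m$ and the relabelled covariates, the terms are independent and
$$\mathbb ED=\frac{2a}{1-u}\{\mu_{n,m}(s)-u\mu_n(s)\}.$$
The variables $\chi_k^+-\chi_k^-$ in the sum are bounded and have variances bounded below. Thus $V=D-\mathbb ED$ satisfies $\mathbb EV^4\le C(\mathbb EV^2)^2$. Hölder's inequality gives $\mathbb EV_+=\mathbb EV_-\ge(\mathbb EV^2/4C)^{1/2}$. Therefore each of $\{V\ge0\}$ and $\{V\le0\}$ has conditional probability at least $1/(4C)$.

On the event in (5), we consequently have $|D|>2\varepsilon$ with conditional probability at least $1/(4C)$. But if $|D|>2\varepsilon$, then either the permutation is not allowed or one of the two samples has $\Delta_{n,\alpha}>\varepsilon$. This proves (5). □

### 3.2. Exact strong convergence rate with one register

**Theorem 1**

1. Under $(A_1)$ and $(A_3)$, every recursion with one register satisfies
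$$\limsup_{n\to\infty}\mathcal L(n)\Delta_n\ge\log2\quad\text{almost surely}.$$
2. There is a recursion with one register, depending only on $x$ and $d$, such that for every law satisfying $(A_1)$ and $(A_2)$ with any $\beta>0$,
$$\limsup_{n\to\infty}\mathcal L(n)\Delta_n\le\log2\quad\text{almost surely}.$$

The rate has a simple origin. A bandwidth $h$ becomes usable when $n$ is a power of $1/h$, and it is too large once $\log n$ is a power of $1/h$. It therefore lives for one unit of the clock $\tau(n)$. The weights must be renewed completely in each unit, and an unfavourable order turns their speed of change, $d\tau/d\log n=1/\mathcal L(n)$, into error.

*Proof of part 1*
Fix $0<c<\log2$ and put $\varepsilon_n=c/\mathcal L(n)$. Suppose that the event "$\Delta_n>\varepsilon_n$ infinitely often" has probability less than one. By Lemma 3,
$$\sum_j\max_{2^j\le n<2^{j+1}}\mathbb P[\Delta_n>\varepsilon_n]<\infty.\tag{6}$$
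Choose $\theta<1/2$, $\eta>0$ and $\Gamma$ such that
$$\frac c{\theta\log2}<\Gamma<\frac2\ell,\qquad\text{where }\ell:=1+3\eta.$$

Let $n_j$ be the value at time $2^j$ of a unit Poisson process independent of the data. Given $n_j$, the variable $n_{j-1}$ is binomial $(n_j,1/2)$. Also $n_j/2^j\to1$ almost surely, and the probabilities $\mathbb P[n_j\notin[2^{j-1},2^{j+1})]$ are summable. By (6), we may therefore apply Proposition 1 a bounded number of times for each $j$. Almost surely, the resulting inequalities hold for all large $j$. We work on such an outcome.

Put $Q_j=\mu_{n_j}$, $u_j=\tau(2^j)$ and $\delta_j=u_j-u_{j-1}\sim\log2/\mathcal L(n_j)$. For $l\ge1$, define
$$D_l=\{z\ne x:\ l\eta\le\tau(1/\rho(z))<(l+1)\eta\},\qquad I_l=[(l-1)\eta,\ (l+2)\eta+1].$$
Each $I_l$ has length $\ell$.

*Step 1: location of the weights.* By (4), the $Q_j$-mass of $\{\rho>(\log n_j)^{-1/(2\beta)}\}$ tends to zero. By $(A_1)$ and the Borel-Cantelli lemma, almost surely $N_n(B(n^{-3}))=0$ for large $n$. Lemma 1 then gives
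$$Q_j\{z:\ u_j-1-\eta/2\le\tau(1/\rho(z))\le u_j+\eta/2\}\to1.\tag{7}$$
The shell $D_l$ meets this set only if $u_j$ lies in $I_l$, at distance at least $\eta/2$ from its endpoints.

*Step 2: speed of the weights.* By (2) with $R=1$, there is a scalar $\Lambda_j$ with $2\mu_{n_j,n_{j-1}}=\Lambda_jQ_{j-1}$. The set $\mathcal A_j=\{l:I_l\cap[u_{j-1},u_j]\ne\emptyset\}$ has bounded size, and its shells lie in $U$ for large $j$. Apply (5) with $u=1/2$ and $a=1$ to all the functions $s=\theta\sum_{l\in\mathcal A_j}\pm\mathbb 1_{D_l}$. We get
$$\sum_{l\in\mathcal A_j}|Q_j(D_l)-\Lambda_jQ_{j-1}(D_l)|\le\varepsilon_{n_j}/\theta.\tag{8}$$
By (4), $Q_j(U)=1-O(\delta_j)$. So (5) with $s=\theta\mathbb 1_U$ gives $\Lambda_j=1+O(\delta_j)$.

For a large $j_0$, set $S(u_j)=\prod_{j_0<i\le j}\Lambda_i^{-1}$ and $W_l(u_j)=S(u_j)Q_j(D_l)$, and interpolate linearly. Then $\log S$ is Lipschitz. By (7) and (8), for almost all large $u$,
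$$\sum_{l:u\in I_l}|W_l'(u)|\le\Gamma S(u),\qquad\sum_{l:u\in I_l}W_l(u)=(1-o(1))S(u).\tag{9}$$
Moreover, $W_l=o(S)$ at both endpoints of $I_l$ as $l\to\infty$.

*Step 3: the speed is too small.* Let $\omega(u)=e^{-bu}$ with $b\in\mathbb R$. Every nonnegative Lipschitz function $W$ on $I=[v,v+\ell]$ satisfies
$$\frac2\ell\int_IW\omega\le\int_I|W'|\,\omega+(W\omega)(v)+(W\omega)(v+\ell).\tag{10}$$
To see this, assume by reflection that $\omega$ is nondecreasing, and put $\varphi(u)=\frac2\ell\int_v^u\omega-\omega(v)$. Monotonicity gives $\varphi\ge-\omega$, and convexity gives $\varphi\le\omega$. Integrating $\int W\varphi'$ by parts proves (10).

Fix $\zeta>0$ and take $b=\limsup_{u\to\infty}u^{-1}\log S(u)-\zeta$. For a large $u^*$, put $G(T)=\int_{u^*}^TS\omega$. The function $\log(S\omega)$ is Lipschitz and has upper growth rate $\zeta$. Hence $G(T)\to\infty$ and $\limsup T^{-1}\log G(T)\le\zeta$, which implies
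$$\liminf_{T\to\infty}G(T)/G(T-\ell)\le e^{\zeta\ell}.$$

Sum (10) for $W=W_l$ over all $l$ with $I_l\subset[u^*,T]$. The value of $S\omega$ at an endpoint of $I_l$ is at most a constant times $\int_{I_l}S\omega$, and the intervals have bounded overlap. Using (9), we obtain
$$\frac2\ell(1-\xi)\{G(T-\ell)-G(u^*+\ell)\}\le(\Gamma+\xi)G(T),$$
where $\xi$ does not depend on $T$ and tends to zero as $u^*\to\infty$. Let $T\to\infty$ along a suitable sequence, then $u^*\to\infty$, then $\zeta\to0$. This gives $2/\ell\le\Gamma$, a contradiction. □

*Proof of part 2*
*Step 1: the recursion.* For $l\ge1$, define $\varrho_l$ by $\tau(1/\varrho_l)=\sqrt l$. Let $B_l=B(\varrho_l)$, with volume $v_l$. For $t\ge0$, put $u=\max\{4,\tau(\max(t,1))\}$ and
$$j_+(t)=u-2/u,\qquad j_-(t)=u-1+2/u.$$
Let $\Phi_l^\pm(t)$ be the length of $[\sqrt l,\sqrt{l+1}]\cap[7/2,j_\pm(t)]$. These functions are nondecreasing, and $\Phi_l:=\Phi_l^+-\Phi_l^-$ takes values in $[0,1]$. As $t\to\infty$,
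$$\sum_l\Phi_l(t)\to1,\qquad\sum_ld\Phi_l^\pm(t)=(1+o(1))\frac{dt}{t\mathcal L(t)}.\tag{11}$$

The ball $B_l$ gives the weight $\Phi_l(i/v_l)/v_l$ to the $i$-th observation that falls in it. Let $\Omega_k$ be the sum of the weights that all the balls give to observation $k$. We run (1) with the gain $\lambda_k=\Omega_k/\sum_{i\le k}\Omega_i$, where $0/0=1$. The total weight given by each ball does not depend on the order.

*Step 2: the balls that matter.* Let $\mathcal I_n=\{l:\Phi_l^+(n/v_l)>0\}$. No other ball gives weight to any of $n$ observations.

If $n$ is large and $v_l<n^{-1/2}$, then $n/v_l<v_l^{-3}$. By (3), $\tau(n/v_l)\le\sqrt l+o(1/\sqrt l)$, so $j_+(n/v_l)<\sqrt l$. Hence $v_l\ge n^{-1/2}$ on $\mathcal I_n$, and $|\mathcal I_n|=O(\tau(n)^2)$.

If $\sqrt{l+1}\le j_-(\sqrt n)$, then $\Phi_l$ vanishes on $[\sqrt n,\infty)$. These balls give total weight $O(\sqrt n\,\tau(n)^2)=o(n/\mathcal L(n))$.

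Call the other balls of $\mathcal I_n$ *current*. For them, (3) and the inequality $\sqrt l\ge\sqrt{l+1}-1/\sqrt{l+1}$ give
$$\sqrt l\ge\tau(\log n)+(1-o(1))/\tau(n).$$
By (3) again, $\varrho_l\le(\log n)^{-A}$ for every fixed $A$ and all large $n$. Put $T=nf_X(x)$, $N_l=N_n(B_l)$ and $F_l=F_{n,B_l}$. By Lemma 2, almost surely and uniformly over current balls,
$$N_l/(v_lT)\to1,\qquad\sup_y|F_l(y)-\pi(y|x)|=o(1/\mathcal L(n)).\tag{12}$$

The total weight given by $B_l$ is $\int_0^{N_l/v_l}\Phi_l(t)\,dt+O(1/v_l)$. For large $n$, every $\Phi_l$ that is positive somewhere on $[\sqrt n,T]$ belongs to a current ball. So (11) and (12) give
$$\sum_{k\le n}\Omega_k\ge(1-o(1))T.\tag{13}$$

*Step 3: the effect of the order.* Fix $y$ and an order, and write $p=\pi(y|x)$. Let $\chi_{l,1},\chi_{l,2},\ldots$ be the indicators of the observations in a current ball $B_l$, in order of arrival. Put $H_l(i)=\sum_{j\le i}(\chi_{l,j}-F_l(y))$. Since $H_l(0)=H_l(N_l)=0$, summation by parts gives
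$$E_l:=\sum_{i\le N_l}\frac{\Phi_l(i/v_l)}{v_l}\big(\chi_{l,i}-F_l(y)\big)=-\frac1{v_l}\int_0^{N_l/v_l}H_l(\lfloor tv_l\rfloor)\,d\Phi_l(t).$$

Let $\psi(s,p)=(\min(s,p)-sp)_+$. The extreme orders put all the ones first or all the zeros first, so
$$-\psi(i/N_l,1-F_l(y))\le H_l(i)/N_l\le\psi(i/N_l,F_l(y)).$$
We also have $|H_l(i)|\le i$.

Fix $\delta>0$. By this last bound, (11) and slow variation, the range $t\le\delta T$ contributes at most $C\delta T/\mathcal L(n)$ to $\sum_l|E_l|$. On the remaining range, use the bounds involving $\psi$ separately against $d\Phi_l^+$ and $d\Phi_l^-$. Since $\psi$ is Lipschitz, (11) and (12) give, uniformly in $y$ and in the order,
$$\Big|\sum_lE_l\Big|\le\frac T{\mathcal L(n)}\Big\{\int_0^1\frac{\psi(s,p)+\psi(s,1-p)}s\,ds+C\delta+o(1)\Big\}.$$
The integral equals $-p\log p-(1-p)\log(1-p)$, which is at most $\log2$. Finally, Step 2 shows that
$$\widehat\pi_n^\sigma(y)-p=\frac{\sum_lE_l}{\sum_k\Omega_k}+o(1/\mathcal L(n)).$$
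Use (13) and let $\delta\to0$. □

**Remark 1**
The recursion of part 2 shows that the constant is attained. Its asymptotic regime lies far beyond practical sample sizes.

### 3.3. Exact exponents with $R$ registers

Put
$$r_\infty=\frac\beta{2\beta+d},\qquad\kappa(r)=\frac{\beta(1-2r)}{dr}.$$
Let $r_1=0$. For $R\ge2$, let $r_R$ be the root in $(0,r_\infty)$ of
$$(1-r)\,\kappa(r)^{R-1}=1.\tag{14}$$
It exists and is unique, because the left side decreases from $\infty$ to $1-r_\infty$.

**Theorem 2**
For $R\ge1$ and $0\le\alpha\le1$, let
$$e(R,\alpha)=\min\{r_\infty,\ \max(r_R,\,1-\alpha)\}.$$

1. Under $(A_1)$ and $(A_3)$, no recursion with $R$ registers satisfies $\Delta_{n,\alpha}=O_{\mathbb P}(n^{-r})$ for any $r>e(R,\alpha)$.
2. There is a recursion with $R$ registers, depending only on $x,d,\beta,R,\alpha$, such that $\Delta_{n,\alpha}=O_{\mathbb P}(n^{-e(R,\alpha)}\log n)$ under $(A_1)$ and $(A_2)$.

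*Proof*
Part 2 is trivial for $R=\alpha=1$. Otherwise it follows from Propositions 2 and 3 below.

Suppose that part 1 fails. After decreasing $r$ slightly, we have $\mathbb P[\Delta_{n,\alpha}>n^{-r}]\to0$ with $r>e(R,\alpha)$. Combine (4) with the Markov and Cauchy-Schwarz inequalities. For any deterministic $h=h(n)\le1$, we get
$$1-\mu_n(B(h))=O_{\mathbb P}(n^{-r}h^{-\beta}),\qquad\mu_n(B(h))=O_{\mathbb P}\big(n^{-r}\sqrt{nh^d}\big).\tag{15}$$
If $r>r_\infty$, both right sides tend to zero for $h=n^{-1/(2\beta+d)}$, which is impossible. Hence $e(R,\alpha)<r_\infty$, and we may assume that $\max(r_R,1-\alpha)<r<r_\infty$. Then $\kappa=\kappa(r)>1$ and $(1-r)\kappa^{R-1}<1$.

*Step 1: a matrix of weights.* For $\nu>1$, let $H$ be the least integer with $\nu^H>\kappa$, and put $G=1+(R-1)(H+1)$. Since $\nu^G\le\nu(\nu^2\kappa)^{R-1}$, we can fix $\nu$ so close to one that
$$(1-r)\nu^G<1.\tag{16}$$
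Put $t_i=T^{\nu^i}$ and $B_i=B(t_i^{-r/\beta})$. Let $n_i$ be the value at time $t_i$ of an independent unit Poisson process. Consider the matrix
$$M_{il}=\mu_{n_i}(B_l),\qquad1\le i\le H+G+1,\quad0\le l\le2H+G+1.$$
By (15), as $T\to\infty$, in probability,
$$M_{il}\to1\quad(l<i),\qquad M_{il}\to0\quad(l\ge i+H).\tag{17}$$

For $j<i\le j+G$, condition on $n_i$ and apply (5) with
$$m=n_j,\qquad u=t_j/t_i,\qquad a=u^{-1}t_i^{-r}\log t_i,\qquad s=\tfrac14\mathbb 1_{B_l}.$$
For large $T$ we have $u\le1/2$ and $B_l\subset U$, and (16) gives $a\le1$. The last term of (5) tends to zero because $\alpha>1-r>1/2$. Thus, in probability,
$$(t_i/t_j)\,\mu_{n_i,n_j}(B_l)-M_{il}\to0.\tag{18}$$
This also holds trivially for $i=j$.

*Step 2: its rank.* Choose a sequence of values of $T$ and an outcome along which (17) and (18) hold. Along a subsequence, $M$ converges to a matrix $\overline M$ with entries in $[0,1]$.

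For fixed $j$, the matrix $(\mu_{n_i,n_j}(B_l))_{i\ge j,\,l}$ has rank at most $R$ by (2). Rank cannot increase in a limit. So (18) shows that any $G+1$ consecutive rows of $\overline M$ have rank at most $R$.

Let $z(i)$ be the position of the last nonzero entry in row $i$ of $\overline M$. By (17), $i-1\le z(i)\le i+H-1$. Hence $z(i+H+1)>z(i)$, and in particular $z(j+1)>z(j)$ for some $j\le H+1$. Consider the $R+1$ rows with indices
$$j\qquad\text{and}\qquad j+1+k(H+1),\quad0\le k\le R-1.$$
They lie between $j$ and $j+G$. Their values of $z$ are strictly increasing, so they are linearly independent. This is a contradiction. □

For $d=1$ and $\beta=2$, the exponents over all orders are given in Table 1.

| $R$ | 1 | 2 | 3 | 4 | $R\to\infty$ |
|---|---|---|---|---|---|
| $r_R$ | $0$ | $(7-\sqrt{17})/8\approx0.360$ | $0.380$ | $0.386$ | $0.4$ |

Table 1. Best exponents in the worst order.

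## 4. Asymptotic properties of $\pi_n$ under limited disorder

We return to the estimator (1) with the stepsize $1/n$ recommended in [15]. The next result covers the Gaussian kernel used there.

**Proposition 2**
Let $(A_1)$ and $(A_2)$ hold. Let $\mathbf K$ be a Lipschitz probability density that is a nonincreasing function of $|z|$ and has a finite moment of order $\beta$. Take $\gamma_n=1/n$ and $h_n=h_1n^{-1/(2\beta+d)}$. Then, for $\alpha<1$, the estimator $\pi_n$ satisfies
$$\Delta_{n,\alpha}=O_{\mathbb P}\big(n^{-r_\infty}+n^{\alpha-1}\log n\big).$$

*Proof*
For real $t\ge1$, put $K_t(z)=h_t^{-d}\mathbf K((x-z)/h_t)$. In the original order, when the denominator is positive,
$$\pi_n(y|x)-\pi(y|x)=\frac{\sum_kK_k(X_k)\{\chi_k(y)-\pi(y|x)\}}{\sum_kK_k(X_k)}.$$
The denominator is $n(f_X(x)+o_{\mathbb P}(1))$.

The kernel is a mixture of indicators of centred balls. So $(A_1)$ and $(A_2)$ bound the mean of the numerator by $C\sum_kh_k^\beta=O(n^{1-r_\infty})$, uniformly in $y$. Orthants form a Vapnik-Chervonenkis class. Symmetrization and the entropy bound [17, Chapters 2.3, 2.6 and 2.14] therefore bound the expected supremum of the centred numerator by
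$$C_q\Big(\sum_k\mathbb EK_k(X_k)^2\Big)^{1/2}=O(n^{1-r_\infty}).$$

An allowed permutation changes the numerator and the denominator by at most
$$V_n=\sum_{k\le n}\int_1^n\mathbb 1_{\{|t-k|\le n^\alpha\}}|\partial_tK_t(X_k)|\,dt.$$
Radial monotonicity gives $\int|z\cdot\nabla\mathbf K(z)|\,dz=d$, and hence $\int|\partial_tK_t(z)|\,dz\le2/t$. Thus
$$\mathbb EV_n\le2\|f_X\|_\infty(2n^\alpha+1)\log n=o(n),$$
and the result follows. □

Together with Theorem 2, this gives the following comparison.

**Corollary 1**
Let $(A_1)$–$(A_3)$ hold, let $\alpha<1$, and tune $\pi_n$ as in Proposition 2. Then $\pi_n$ attains the best exponent among all recursions with $R$ registers if and only if $\alpha\le1-r_R$.

For $d=1$ and $\beta=2$, the estimator $\pi_n$ keeps the exponent $2/5$ for displacements up to $n^{3/5}$. A second register improves the exponent exactly when $\alpha>(1+\sqrt{17})/8\approx0.640$.

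## 5. Bandwidth selection with several registers

It remains to attain $r_R$ for $R\ge2$. We run overlapping local averages with staggered starts, a familiar device in on-line learning (see for example [9]). Here the starts are triggered by local counts, so that no order can make a register miss many of its observations.

Put $r=r_R$, $\kappa=\kappa(r)$ and $t_j=\exp(\kappa^j)$. Let $B_0=\mathbb R^d$, and let $B_j=B(t_{j+1}^{-r/\beta})$ for $j\ge1$. By $(A_1)$ and (14),
$$P(B_j)\asymp t_j^{2r-1},\qquad t_{j+R-1}^{\,1-r}=t_j.\tag{19}$$

**Algorithm 1** On reading the $k$-th observation:

1. Let $J(k)$ be the largest $j\ge1$ such that $N_k(B_{j+R-1})\ge t_{j+R-1}^{\,r}$, or $0$ if there is none.
2. Keep the registers numbered $J(k),\ldots,J(k)+R-1$. Discard older registers and start new ones at zero.
3. Add $\chi_k$ to each kept register $l$ for which $X_k\in B_l$.
4. Output register $J(k)$, divided by the number of terms it contains.

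An observation that raises $J$ lies in all the kept balls, so the divisor is never zero. This is therefore a recursion with $R$ registers in the sense of Definition 1.

**Proposition 3**
Under $(A_1)$ and $(A_2)$, Algorithm 1 satisfies $\Delta_n=O(n^{-r_R}\sqrt{\log n})$ almost surely.

*Proof*
The index $J=J(n)$ does not depend on the order. By (19), the mean of $N_n(B_{j+R-1})$ divided by its threshold is of order $n/t_j$.

Take $C$ large and apply Bernstein's inequality. For the largest $j$ with $t_j\le n/C$, the threshold is reached, except on an event of summable probability. Among the $j$ with $t_j>Cn$, only boundedly many have a threshold at most $n$. None of these is reached, again except on an event of summable probability. Hence, almost surely for large $n$,
$$t_J\le Cn,\qquad t_{J+1}>n/C.$$
So $J$ lies in a deterministic set of bounded size, and $nP(B_J)\ge cn^{2r}$ for some $c>0$. Lemma 2 gives
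$$\sup_y|F_{n,B_J}(y)-\pi(y|x)|\le Mt_{J+1}^{-r}+O(n^{-r}\sqrt{\log n})=O(n^{-r}\sqrt{\log n}).$$

In any order, fewer than $t_J^r$ observations fall in $B_J$ before register $J$ is started. The output therefore differs from $F_{n,B_J}$ by at most $t_J^r/N_n(B_J)=O(n^{-r})$. □

## 6. Conclusion

Under $(A_1)$–$(A_3)$, we have determined how accurately a linear recursion with nonnegative weights can estimate a CCDF at a point when the order of the sample cannot be trusted. With one register, the optimal almost sure envelope of the error is $\log2/\mathcal L(n)$. With $R$ registers and displacements up to $n^\alpha$, the optimal exponent is $\min\{r_\infty,\max(r_R,1-\alpha)\}$.

The lower bounds allow any use of the covariates. They do not cover signed weights or tuning driven by the responses. These cases, and the integrated error used for bandwidth selection in [15], remain open.
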